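\documentclass[11pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\w}{\mathbb{W}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\OT}{\textup{OT}}
\newcommand{\pers}{\textup{pers}}
\newcommand{\spt}{\textup{spt}}

\title{Recovering Mass from Distances between Persistence Measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Persistence measures are Radon measures on the birth-death plane. They are compared using the partial $\infty$-optimal transport distance, which extends the bottleneck distance. This distance appears to ignore how much mass a measure carries, since all multiples of a given Dirac measure are equidistant from one another. In this paper, we show that it nevertheless determines mass up to a choice of unit. For every ground norm $\ell^q$, each isometry of the space of persistence measures is a translation or reflection of the plane followed by multiplication by a constant. Even maps that preserve distances only up to an additive error rescale Dirac measures by a single constant. We prove that all such maps are uniformly close to isometries if and only if $q=1$ or $q=\infty$. In contrast, for measures supported on a vertical line, as in degree zero Vietoris--Rips persistence, every increasing reparametrization of mass gives an isometry.
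\end{abstract}

\maketitle

\section{Introduction}

A persistence diagram records the scales at which the homological features of a filtered space appear and disappear. It is a multiset in the birth-death plane $\w=\{(b,d)\in\R^2 \mid b<d\}$, or equivalently a sum of Dirac measures. Averages and expectations of diagrams have non-integer masses, and this leads to general Radon measures on $\w$, called \emph{persistence measures} \cite{CD19,DL21}. The bottleneck distance extends to them as the \emph{partial $\infty$-optimal transport distance} $\OT_\infty$.

Elchesen, Hartsock, Perea, and Rask \cite{EHPR22} base a learning scheme on two structures carried by these measures. The metric $\OT_\infty$ specifies the functions to be learned, namely the continuous ones. The linear structure supplies the averages used as data and the features $\mu\mapsto\int f\,d\mu$ used for approximation. While studying compact sets, they find that these structures can be far apart. By \cite[Lemma 5.12]{EHPR22},
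\begin{equation}\label{eq:equilateral}
\OT_\infty(\alpha\delta_x,\beta\delta_x)=\|x-\Delta\|_q\qquad\text{whenever }\alpha\neq\beta,
\end{equation}
where $\Delta$ is the diagonal. Thus $\delta_x$ is as far from $1.001\,\delta_x$ as it is from $1000\,\delta_x$, and every permutation of the masses is an isometry of the set $\{\alpha\delta_x\mid\alpha>0\}$.

This suggests a question. \emph{Does the metric $\OT_\infty$ know how much mass a measure has?} The unit of mass is certainly lost, because $\mu\mapsto c\mu$ is an isometry. We ask whether anything else is lost. For instance, could an isometry send $\alpha\delta_x$ to $\alpha^2\delta_x$, or to a measure with a density? If so, averages and linear features would depend on information that the metric does not contain.

\subsection{Contributions}
Our main result is that only the unit is lost. For every $1\le q\le\infty$, the isometries of the space of persistence measures are exactly the maps
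\[
\mu\mapsto c\,\gamma_*\mu,\qquad c>0,\qquad \gamma(b,d)=(b+t,d+t)\ \text{ or }\ \gamma(b,d)=(t-d,t-b)
\]
(Theorem \ref{thm:isom}). This holds for measures of bounded persistence, for the off-diagonally finite ones, and for the finite ones. In particular, the metric determines sums, averages, and the class of linear features (Corollary \ref{cor:linear}).

We then ask how much of this survives when distances are known only up to an additive error $\eps$. The statement about mass survives for every $q$. An $\eps$-isometry sends $\alpha\delta_x$ to within $K\eps$ of a Dirac measure of mass exactly $c\alpha$, where $c$ is independent of $\alpha$ and $x$ and $K$ is an absolute constant (Theorem \ref{thm:mass}). For $q=1$ and $q=\infty$, the latter being the usual choice for the bottleneck distance, the whole map is within $K\eps$ of an isometry (Theorem \ref{thm:stable}). For every other $q$, a logarithmic shear of the plane gives an $\eps$-isometry at infinite distance from all isometries (Theorem \ref{thm:unstable}).

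Lastly, we show that the impression given by \eqref{eq:equilateral} is correct when all birth times are zero. On that subspace every increasing homeomorphism of the mass axis acts isometrically (Proposition \ref{prop:line}).

\subsection{Related Work}
Partial optimal transport is due to Figalli and Gigli \cite{FG10}, and $\OT_\infty$ was introduced by Divol and Lacombe \cite{DL21}. The metric geometry of spaces of diagrams is studied in \cite{BH22,CGGMV22}. We are not aware of an earlier description of the isometries of these spaces, either for measures or for diagrams.

The closest results concern Wasserstein spaces of probability measures. Kloeckner \cite{Klo10} found the isometries of the quadratic Wasserstein space over $\R^n$. Geh\'er, Titkos, and Virosztek \cite{GTV20} treated the line and the interval, where an isometry need not preserve Dirac measures. Recently Lenze \cite{Len26}, building on joint work with Alattar and Che \cite{ACL26}, classified the isometries over all geodesic Polish spaces for $1<p<\infty$. Generic compact spaces are treated in \cite{BSTV26}. We borrow from this literature the plan of identifying Dirac measures first and then using one- and two-point measures as probes. The methods there use a transport cost that is an integral, so that masses enter distances as weights. Here the cost is a supremum and the total mass is not fixed. We work instead with inclusions between metric balls.

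The stability question goes back to Hyers and Ulam \cite{HU45}. For surjective $\eps$-isometries of Banach spaces the answer is always positive \cite{Gev83,OS95}. Two further ingredients below are classical: the recovery of multiplicities from quadrants by inclusion-exclusion, as in \cite{CEH07}, and monotone matching on a line.

\section{Background}

\subsection{The Birth-Death Plane}
Fix $1\le q\le\infty$ and let $\kappa=2^{1/q-1}$. Unless we say otherwise, we use the coordinates
\[
s=\kappa(b+d),\qquad h=\kappa(d-b).
\]
Then $\w=\{h>0\}$, and the \emph{height} $h(x)$ is the $\ell^q$ distance from $x\in\w$ to $\Delta$. The $\ell^q$ norm becomes
\[
\|(s,h)\|=\Big(\frac{|s+h|^q+|s-h|^q}{2}\Big)^{1/q}.
\]
This equals $\max(|s|,|h|)$ for $q=1$, and is to be read as $|s|+|h|$ for $q=\infty$. For every $q$ it lies between these two expressions and is a nondecreasing function of $|s|$ and of $|h|$. We write $B(x,r)$ for the closed ball, and $A^r$ for the closed $r$-neighborhood of a compact set $A$.

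\subsection{Partial Optimal Transport}
For a Radon measure $\mu$ on $\w$, let $\pers(\mu)=\sup\{h(x)\mid x\in\spt(\mu)\}$, with $\pers(0)=0$. As in \cite{EHPR22}, $\M^\infty$ is the set of Radon measures with $\pers(\mu)<\infty$. The subset $\M_f^\infty$ consists of those with $\mu\{h>t\}<\infty$ for all $t>0$, and $\M^\infty_{\textup{fin}}$ consists of those with finite total mass. \emph{Throughout, $\X$ denotes any one of these three spaces.} By a \emph{Dirac measure} we mean a measure $\alpha\delta_x$ with $\alpha>0$ and $x\in\w$.

\begin{definition}
An \emph{$r$-matching} of $\mu$ and $\nu$ is a Borel measure on $\{(x,y)\in\w\times\w\mid\|x-y\|\le r\}$ whose marginals are at most $\mu$ and $\nu$, respectively, and agree with $\mu$ and $\nu$ on $\{h>r\}$. We set
\[
D(\mu,\nu)=\OT_\infty(\mu,\nu)=\inf\{r\ge 0\mid \mu\text{ and }\nu\text{ admit an $r$-matching}\}.
\]
\end{definition}

This is the metric of \cite{DL21,EHPR22}, which is defined there using couplings that may exchange mass with $\Delta$. Indeed, a coupling of cost at most $r$ restricts to an $r$-matching. Conversely, an $r$-matching extends to such a coupling by pairing unmatched mass with its projection to $\Delta$.

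We collect the elementary facts that we need. Part (2) is a form of \cite[Lemma 5.2]{EHPR22}.

\begin{lemma}\label{lem:basic}
Let $\mu,\nu,\lambda,\rho\in\X$.
\begin{enumerate}
\item We have $D(\mu,0)=\pers(\mu)$ and $D(\mu+\lambda,\nu+\rho)\le\max(D(\mu,\nu),D(\lambda,\rho))$. In particular, $D(\mu,\nu)\le\max(\pers(\mu),\pers(\nu))$.
\item If $D(\mu,\nu)\le r$, then $\mu(A)\le\nu(A^r)$ for all compact $A\subset\{h>r\}$, and $\mu\{h>t+r\}\le\nu\{h>t\}$ for all $t\ge0$.
\item If $\pers(\mu)\le r<h(y)$, then $D(\mu,\alpha\delta_y)\le r$ if and only if $\alpha\le\mu(B(y,r))$.
\item If $D(\nu,\alpha\delta_x)\le r$ and $h(x)>2r$, then $\nu\{h>r\}=\alpha$.
\item For $\alpha>0$, we have $D(\alpha\delta_x,\alpha\delta_y)=\min\big(\|x-y\|,\max(h(x),h(y))\big)$. If $\alpha\ne\beta$, then $D(\alpha\delta_x,\beta\delta_y)\ge\min(h(x),h(y))$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (1) follows from the definition and the fact that matchings can be added. For (2), an $r'$-matching with $r'$ slightly larger than $r$ gives $\mu(A)\le\nu(A^{r'})<\infty$. Let $r'\downarrow r$. The second inequality follows by inner regularity.

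In (3), necessity follows from (2). For sufficiency, match $\alpha\delta_y$ with a multiple of $\mu|_{B(y,r)}$ and leave the rest of $\mu$ unmatched. In (4), two applications of (2) give $\alpha\le\nu(B(x,r))\le\nu\{h>r\}\le\alpha$. In (5), the upper bound comes from matching everything or nothing, and the lower bounds come from (2).
\end{proof}

\subsection{Isometries and Approximate Isometries}
Isometries are always assumed to be surjective. A \emph{motion} of $\w$ is a map $\gamma(s,h)=(\pm s+t,h)$. These are the translations and reflections described in the introduction. For a motion $\gamma$ and $c>0$, the map $\mu\mapsto c\,\gamma_*\mu$ is an isometry of $\X$, which we call \emph{standard}.

\begin{definition}
Let $\eps>0$. A map $\Phi:\X\to\X$ is an \emph{$\eps$-isometry} if $|D(\Phi\mu,\Phi\nu)-D(\mu,\nu)|\le\eps$ for all $\mu,\nu$, and every element of $\X$ is within $\eps$ of some $\Phi\mu$.
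\end{definition}

It is convenient to have a notion that is unchanged by passing to the inverse.

\begin{definition}
A \emph{correspondence of distortion at most $\theta$} is a relation $\mu\sim\mu'$ on $\X$ in which every measure occurs at least once on each side, and such that $|D(\mu,\nu)-D(\mu',\nu')|\le\theta$ whenever $\mu\sim\mu'$ and $\nu\sim\nu'$. Related measures are called \emph{partners}.
\end{definition}

If $\Phi$ is an $\eps$-isometry, then the relation $D(\Phi\mu,\mu')\le\eps$ is a correspondence of distortion at most $3\eps$ containing the graph of $\Phi$. Pushing measures forward by a dilation $x\mapsto tx$ multiplies $D$ by $t$ and does not change masses. We may therefore rescale any positive bound on the distortion to $1$.

\section{Recovering Dirac Measures and Their Masses}

In this section, we show that approximate isometries preserve Dirac measures and act linearly on their masses. We fix a correspondence $\sim$ of distortion at most $1$. No attempt is made to optimize the numerical constants.

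\subsection{The Zero Measure}
By Lemma \ref{lem:basic}(1), a ball of radius $r$ about $0$ has diameter at most $r$. This property singles out the zero measure.

\begin{lemma}\label{lem:zero}
If $\mu\sim\mu'$, then $|\pers(\mu)-\pers(\mu')|\le3$.
\end{lemma}

\begin{proof}
Let $0\sim\zeta$ and $H=\pers(\zeta)$. Obtain $\zeta^+$ from $\zeta$ by raising the mass in $\{h>H/2\}$ by $H$. Then $0$ and $\zeta^+$ are within $H$ of $\zeta$, and $D(0,\zeta^+)=2H$. Choose $\lambda\sim\zeta^+$ and $\rho\sim0$. Both $\lambda$ and $\rho$ have persistence at most $H+1$, so $2H-1\le D(\lambda,\rho)\le H+1$. Hence $H\le2$. The result follows since $|D(\mu,0)-D(\mu',\zeta)|\le1$.
\end{proof}

\subsection{Inclusions between Balls}
Adding mass of height at most $R$ to a measure can only enlarge the balls of radius at least $R$ about it. This lets the metric compare masses. We quantify such inclusions as follows.

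\begin{definition}
For $R>0$, let
\[
e_R(\mu,\nu)=\sup_{\lambda\in\X}\Big(D(\lambda,\nu)-\max\big(D(\lambda,\mu),R\big)\Big).
\]
\end{definition}

The function $e_R$ is finite and $1$-Lipschitz in each argument. Since it is defined by distances alone,
\begin{equation}\label{eq:einv}
|e_R(\mu,\nu)-e_R(\mu',\nu')|\le2\qquad\text{whenever }\mu\sim\mu'\text{ and }\nu\sim\nu'.
\end{equation}

\begin{lemma}\label{lem:e}
Let $\mu,\nu,\eta\in\X$.
\begin{enumerate}
\item If $\pers(\eta)\le R$, then $e_R(\mu,\mu+\eta)\le0$.
\item Suppose that $\nu=G_*\mu$ for a Borel map $G$ with $s(Gx)=s(x)$ and $h(x)\le h(Gx)\le R$ on $\spt(\mu)$. Then $e_R(\mu,\nu)\le0$.
\item Suppose that $\pers(\mu)\le R\le r$ and $e_R(\mu,\nu)\le t$, where $t\ge0$. If $h(y)>r+t$, then $\mu(B(y,r))\le\nu(B(y,r+t))$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (1) follows from Lemma \ref{lem:basic}(1).

For (2), let $r>\max(D(\lambda,\mu),R)$ and take an $r$-matching of $\lambda$ and $\mu$. Keep only the pairs $(y,x)$ with $h(y)>r$, and replace each by $(y,Gx)$. As $h(x)\le h(Gx)<h(y)$, no distance increases. Since $\nu$ has no mass above height $r$, the result is an $r$-matching of $\lambda$ and $\nu$.

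For (3), put $\alpha=\mu(B(y,r))$. Lemma \ref{lem:basic}(3) gives $D(\alpha\delta_y,\mu)\le r$, so $D(\alpha\delta_y,\nu)\le r+t$. Now apply Lemma \ref{lem:basic}(2) to the set $\{y\}$.
\end{proof}

We will locate mass using three large balls whose boundaries pass through a common point. Choose $a\in[1/2,1]$ with $\|(a,1/2)\|=1$, and put $v_0=(0,1)$ and $v_\pm=(\pm a,1/2)$. For $i\in\{0,+,-\}$, let
\[
B_i(x;R,t)=B(x+Rv_i,\,R+t).
\]
For $t\ge0$, each of these balls contains $B(x,t)$ and lies in $\{h\ge h(x)-R/2-t\}$.

\begin{lemma}\label{lem:three}
Let $t\ge 0$ and suppose that $h(z)\le h(x)+t$. If $z\in B_+(x;R,t)$, then $s(z)\ge s(x)-4t$. If $z\in B_-(x;R,t)$, then $s(z)\le s(x)+4t$. If $z$ lies in all three balls, then $\|z-x\|\le5t$.
\end{lemma}

\begin{proof}
Let $z\in B_+(x;R,t)$ and suppose that $u=s(x)-s(z)>0$. Put $f(w)=\|(w,R/2)\|$. Then $f(Ra+u)\le R+2t$. This follows from monotonicity of the norm if $h(z)\le h(x)$, and from the triangle inequality otherwise. The function $f$ is convex, with $f(0)=R/2$ and $f(Ra)=R$. Hence $f(Ra+u)\ge R+u/(2a)\ge R+u/2$, and so $u\le4t$. The second statement is symmetric. For the third, note that $z\in B_0(x;R,t)$ implies $h(z)\ge h(x)-t$.
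\end{proof}

\begin{lemma}\label{lem:locate}
Let $t>0$. Suppose that $\pers(\rho)\le R$, that $e_R(\rho,\nu)\le t$, and that $\spt(\nu)\subset B(z,t)$. If $w\in\spt(\rho)$ satisfies $h(w)>R/2+2t$ and $h(w)\ge h(z)-3t$, then $\|z-w\|\le15t$.
\end{lemma}

\begin{proof}
Each ball $B_i(w;R,t)$ is a neighborhood of $w$, so it has positive $\rho$-measure. By Lemma \ref{lem:e}(3), each $B_i(w;R,2t)$ has positive $\nu$-measure. Thus $z\in B_i(w;R,3t)$ for all $i$, and Lemma \ref{lem:three} applies.
\end{proof}

\subsection{Partners of Dirac Measures}
The next proposition is the main step. We first show that the highest part of a partner of a Dirac measure is confined to a bounded set. We then show that there is no mass at intermediate heights.

\begin{proposition}\label{prop:dirac}
If $\alpha\delta_x\sim\mu'$ and $h(x)\ge10^3$, then $\mu'$ is within $10^4$ of a Dirac measure.
\end{proposition}

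\begin{proof}
Write $\mu=\alpha\delta_x$, $H=h(x)$, and $R=H+6$. By Lemma \ref{lem:zero}, $|\pers(\mu')-H|\le3$. Hence the set $Z=\spt(\mu')\cap\{h>H-32\}$ has positive $\mu'$-measure.

\emph{Step 1: $Z$ has diameter at most $10^4$.} Let $z_1,z_2\in Z$. For $j=1,2$, let $\rho_j'$ be the restriction of $\mu'$ to $B(z_j,1)$, and choose $\rho_j\sim\rho_j'$. Lemma \ref{lem:e}(1) gives $e_R(\rho_j',\mu')\le0$, so $e_R(\rho_j,\mu)\le2$ by \eqref{eq:einv}. Also $H-35<\pers(\rho_j)\le R$. Choose $w_j\in\spt(\rho_j)$ with $h(w_j)>H-35$. Lemma \ref{lem:locate} with $t=12$ gives $\|w_j-x\|\le180$.

Choose $m>0$ with $m\le\rho_j(B(w_j,1))$ for both $j$. There are measures $\sigma_j\le\rho_j$ of mass $m$ supported in $B(w_j,1)$. They satisfy $D(\sigma_j,m\delta_x)\le181$ and $e_R(\sigma_j,\rho_j)\le0$, so $e_R(m\delta_x,\rho_j)\le181$. Let $m\delta_x\sim\tau'$. Then $e_R(\tau',\rho_j')\le183$ and $|\pers(\tau')-H|\le3$. Choose $w\in\spt(\tau')$ with $h(w)>H-4$. Lemma \ref{lem:locate} with $t=183$ gives $\|z_j-w\|\le2745$ for both $j$, which proves the claim. In particular, $\mu'(Z)<\infty$.

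\emph{Step 2: $\mu'$ has no mass in $\{34<h\le H-32\}$.} Let $\nu'=G_*\mu'$, where $G$ fixes the points of height at most $34$ and
\[
G(s,h)=\big(s,\min(h+35,H+3)\big)\qquad\text{for }h>34.
\]
Then $D(\mu',\nu')\le35$ and $\pers(\nu')\le H+3$. By Lemma \ref{lem:e}(2), $e_R(\mu',\nu')\le0$. Choosing $\nu\sim\nu'$, we obtain
\[
D(\mu,\nu)\le36,\qquad \pers(\nu)\le H+6,\qquad e_R(\mu,\nu)\le2.
\]
By Lemma \ref{lem:basic}(4), the restriction $\nu_1$ of $\nu$ to $\{h>36\}$ has mass $\alpha$. Write $\nu=\nu_1+\eta$. Each ball $B_i(x;R,6)$ lies in $\{h>36\}$, and has $\nu$-measure at least $\alpha$ by Lemma \ref{lem:e}(3). Therefore $\nu_1$ is supported in all three balls, and so in $B(x,30)$ by Lemma \ref{lem:three}. Thus $D(\nu,\mu+\eta)\le30$. Since $\pers(\eta)\le36$, Lemma \ref{lem:e}(1) gives $e_{36}(\mu,\nu)\le30$. It follows that
\[
e_{36}(\mu',\nu')\le32.
\]

Now obtain $\lambda'$ by lowering $\mu'$ by $36$ and discarding the mass that leaves $\w$. Then $D(\lambda',\mu')\le36$, so $D(\lambda',\nu')\le68$. For $34\le t<H-32$, Lemma \ref{lem:basic}(2) yields
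\[
\mu'\{h>t\}\le\nu'\{h>t+35\}\le\lambda'\{h>t-33\}=\mu'\{h>t+3\}.
\]
Iterating from $t=34$, we find $\mu'\{h>34\}\le\mu'\{h>H-32\}=\mu'(Z)$. As $\mu'(Z)$ is finite, the claim follows.

The two steps show that $D(\mu',\mu'(Z)\delta_z)\le10^4$ for any $z\in Z$.
\end{proof}

\subsection{Linearity of Mass}
Two atoms at the same height can be weighed separately, using balls that lean away from each other. They can also be merged at small cost. Together these facts force masses to add.

\begin{theorem}\label{thm:mass}
There is an absolute constant $K$ with the following property. For every $1\le q\le\infty$ and every $\eps$-isometry $\Phi$ of $\X$, there are $c>0$ and a map $g:\w\to\w$ such that
\[
D\big(\Phi(\alpha\delta_x),\,c\alpha\,\delta_{g(x)}\big)\le K\eps\qquad\text{for all }\alpha>0\text{ and }x\in\w.
\]
Moreover, $|\pers(\Phi\mu)-\pers(\mu)|\le K\eps$ for all $\mu\in\X$.
\end{theorem}

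\begin{proof}
After rescaling, the graph of $\Phi$ lies in a correspondence of distortion at most $1$. Proposition \ref{prop:dirac} applies to this correspondence and to its inverse. Enlarge the correspondence by allowing both members of a related pair to move a distance at most $10^4$. The distortion is now at most $1+4\cdot10^4$, and we rescale again. In total, lengths have been divided by an absolute multiple of $\eps$. We may thus assume that the graph of $\Phi$ lies in a correspondence $\sim$ of distortion at most $1$ in which every Dirac measure of height at least $1$, on either side, has a Dirac partner. It remains to obtain absolute bounds. The last assertion is then Lemma \ref{lem:zero}.

\emph{The mass of a partner.} Suppose that $\alpha\delta_x\sim\alpha'\delta_{x'}$ and $\alpha\delta_y\sim\alpha''\delta_{y'}$, where $h(x),h(y)\ge10$ and $\|x-y\|\le1$. The partners are within $2$ of each other and have heights at least $7$. By Lemma \ref{lem:basic}(5), $\alpha'=\alpha''$. Since $\{h\ge10\}$ is convex, all Dirac partners of $\alpha\delta_x$ with $h(x)\ge10$ have a mass $\varphi(\alpha)$ that depends only on $\alpha$. The inverse correspondence gives a second such function. Considering points of height at least $13$ shows that the two are mutually inverse. Hence $\varphi$ is a bijection of $(0,\infty)$.

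\emph{The position of a partner.} For $h(x)\ge20$, choose $g_\alpha(x)$ with $\alpha\delta_x\sim\varphi(\alpha)\delta_{g_\alpha(x)}$. Let $\alpha<\beta$ and $R=h(x)+3$. Then $e_R(\alpha\delta_x,\beta\delta_x)\le0$. By \eqref{eq:einv} and Lemma \ref{lem:locate} with $t=2$,
\begin{equation}\label{eq:position}
\|g_\alpha(x)-g_\beta(x)\|\le30.
\end{equation}

\emph{Additivity.} Let $\alpha,\beta>0$, $x=(0,1000)$, $y=(100,1000)$, and $R=1003$. Choose a partner $\mu'$ of $\mu=\alpha\delta_x+\beta\delta_y$. Since $D(\mu,(\alpha+\beta)\delta_x)\le100$, Lemma \ref{lem:basic}(4) gives
\begin{equation}\label{eq:total}
\mu'\{h>101\}=\varphi(\alpha+\beta).
\end{equation}
Put $x'=g_\alpha(x)$ and $y'=g_\beta(y)$. By Lemma \ref{lem:basic}(5), $\|g_\alpha(x)-g_\alpha(y)\|\ge99$, so $\|x'-y'\|\ge69$ by \eqref{eq:position}. Both $h(x')$ and $h(y')$ lie in $[997,1003]$, and hence $|s(x')-s(y')|\ge63$. Assume that $s(x')<s(y')$, the other case being symmetric.

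By Lemma \ref{lem:e}(1) and \eqref{eq:einv}, both $e_R(\varphi(\alpha)\delta_{x'},\mu')$ and $e_R(\varphi(\beta)\delta_{y'},\mu')$ are at most $2$. Lemma \ref{lem:e}(3) then gives
\[
\mu'(B_-(x';R,6))\ge\varphi(\alpha),\qquad \mu'(B_+(y';R,6))\ge\varphi(\beta).
\]
Since $\pers(\mu')\le1003$, Lemma \ref{lem:three} applies to the points of $\spt(\mu')$. Those in the first ball have $s\le s(x')+24$, and those in the second have $s\ge s(y')-24$. So none lies in both. Both balls are contained in $\{h>101\}$, and \eqref{eq:total} gives
\[
\varphi(\alpha+\beta)\ge\varphi(\alpha)+\varphi(\beta).
\]
In particular, $\varphi$ is increasing. The same inequality holds for $\varphi^{-1}$, so $\varphi^{-1}(\varphi(\alpha)+\varphi(\beta))\ge\alpha+\beta$. Applying $\varphi$ gives the reverse inequality. Thus $\varphi$ is additive and increasing, and $\varphi(\alpha)=c\alpha$ for some $c>0$.

If $h(x)\ge20$, set $g(x)=g_1(x)$. Then $\Phi(\alpha\delta_x)$ is within $31$ of $c\alpha\delta_{g(x)}$ by \eqref{eq:position}. If $h(x)<20$, set $g(x)=x$. Then both measures have persistence at most $23$, so they are within $23$ of each other.
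\end{proof}

\section{The Isometry Group}

In this section, we pass from Dirac measures to arbitrary measures. By Lemma \ref{lem:basic}(3), the distances from $\mu$ to Dirac measures determine the $\mu$-measure of every sufficiently large ball in $\w$. When the balls are squares, this determines $\mu$ by inclusion-exclusion. For the other norms we also use distances to measures with two atoms.

\subsection{Square Balls}\label{sec:squares}
Suppose that $q\in\{1,\infty\}$. Define \emph{square coordinates} $(x_1,x_2)$ to be $(s,h)$ if $q=1$, and $(h+s,h-s)$ if $q=\infty$. In both cases the norm is $\max(|x_1|,|x_2|)$. The height is $x_2$ or $(x_1+x_2)/2$, respectively. In these coordinates, let
\[
Q(p,L)=[p_1,p_1+L)\times[p_2,p_2+L),\qquad S(p,N)=[p_1,N]\times[p_2,p_2+N-p_1].
\]
The set $S(p,N)$ is a ball of radius $r=(N-p_1)/2$ whose center has height $h(p)+r$.

\begin{lemma}\label{lem:squares}
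Let $q\in\{1,\infty\}$, $\mu\in\X$, $p\in\w$, and $L>0$. For all sufficiently large $N$,
\[
\mu(Q(p,L))=\sum_{i,j\in\{0,1\}}(-1)^{i+j}\,\mu\big(S(p+(iL,jL),N)\big).
\]
\end{lemma}

\begin{proof}
For large $N$, the sets $S(p,N)$ and $[p_1,N]\times[p_2,\infty)$ have the same intersection with $\{h\le\pers(\mu)\}$. The same is true at the other three corners. All four terms are finite, and the formula is inclusion-exclusion.
\end{proof}

\subsection{Classification of Isometries}

\begin{proposition}\label{prop:identity}
An isometry $\Phi$ of $\X$ that fixes $0$ and every Dirac measure is the identity.
\end{proposition}

\begin{proof}
The map $\Phi$ preserves persistence. By Lemma \ref{lem:basic}(3),
\begin{equation}\label{eq:balls}
(\Phi\mu)(B(y,r))=\mu(B(y,r))\qquad\text{whenever }\pers(\mu)\le r<h(y).
\end{equation}
If $q\in\{1,\infty\}$, Lemma \ref{lem:squares} shows that $\Phi\mu$ and $\mu$ agree on all squares $Q(p,L)$ with $p\in\w$. Every open subset of $\w$ is a countable disjoint union of such squares, so $\Phi\mu=\mu$.

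Now let $1<q<\infty$. Then $\|(u,1)\|>1$ for $u\ne0$, and $\|(u,1)\|=1+O(u^2)$ as $u\to0$. By the first property, $B(x+(0,r),r)$ meets $\{h\le h(x)\}$ only in $x$. So \eqref{eq:balls} shows that $\mu$ and $\Phi\mu$ have the same atoms at height $\pers(\mu)$. By the second, for $t>0$ the balls $B((0,r+t),r)$, which increase with $r$, eventually contain each point of $\{h>t\}$. So \eqref{eq:balls} also shows that $\Phi$ preserves total mass. It follows that $\Phi$ fixes every measure $\alpha\delta_y+\beta\delta_z$ with $h(y)=h(z)$.

If $\pers(\mu)\le r<h(y)=h(z)$, then
\[
\mu\big(B(y,r)\cup B(z,r)\big)=\max\{\alpha+\beta\mid\alpha,\beta\ge0,\ D(\mu,\alpha\delta_y+\beta\delta_z)\le r\}.
\]
Indeed, Lemma \ref{lem:basic}(2) bounds $\alpha+\beta$ by the left side, and the bound is attained at $\alpha=\mu(B(y,r))$ and $\beta=\mu(B(z,r)\setminus B(y,r))$. Hence $\mu$ and $\nu=\Phi\mu$ agree on these unions. By \eqref{eq:balls}, they agree on the intersections $B(y,r)\cap B(z,r)$ as well.

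Fix $t>0$ such that neither measure charges the line $\{h=t\}$, and fix $r>\max(t,\pers(\mu))$. For $x$ in the strip $P=\{t<h\le r\}$, the set
\[
I(x)=\{u\in\R\mid x\in B((u,r+t),r)\}
\]
is a compact interval of positive length centered at $s(x)$. We have shown that $\mu$ and $\nu$ take the same finite value on each set
\[
P_{u,u'}=\{x\in P\mid[u,u']\subset I(x)\},\qquad u\le u'.
\]
These sets are closed under finite intersections, and countably many of them cover $P$. Thus $\mu$ and $\nu$ agree on the $\sigma$-algebra that they generate. The endpoints of $I(x)$ are the infimum and the supremum of the rational $u$ with $x\in P_{u,u}$, so their midpoint $s(x)$ is measurable for this $\sigma$-algebra. Therefore $\mu(A\times(t,\infty))=\nu(A\times(t,\infty))$ for all bounded Borel sets $A\subset\R$. These values are finite, and only countably many $t$ were excluded. Hence $\mu=\nu$.
\end{proof}

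\begin{theorem}\label{thm:isom}
Let $1\le q\le\infty$, and let $\X$ be $\M^\infty$, $\M_f^\infty$, or $\M^\infty_{\textup{fin}}$. Every isometry of $(\X,\OT_\infty)$ has the form $\mu\mapsto c\,\gamma_*\mu$ for a unique $c>0$ and a unique motion $\gamma$. Thus
\[
\textup{Isom}(\X,\OT_\infty)\cong\R_{>0}\times\textup{Isom}(\R).
\]
\end{theorem}

\begin{proof}
An isometry $\Phi$ is an $\eps$-isometry for every $\eps>0$. By Theorem \ref{thm:mass} it preserves persistence, and in particular fixes $0$. Let $c_\eps$ and $g_\eps$ be given by that theorem. Applying Lemma \ref{lem:basic}(5) at a point of large height shows that $c_\eps=c$ is independent of $\eps$. For each $x$ we have $h(g_\eps(x))\to h(x)$ as $\eps\to0$, and the same lemma shows that $g_\eps(x)$ is Cauchy. Call its limit $g(x)$. Then $\Phi(\alpha\delta_x)=c\alpha\delta_{g(x)}$ and $h\circ g=h$. Using Lemma \ref{lem:basic}(5) once more, we obtain
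\begin{equation}\label{eq:localiso}
\|g(x)-g(y)\|\le r\iff\|x-y\|\le r\qquad\text{for }r<\max(h(x),h(y)).
\end{equation}

Write $g(s,h)=(\psi_h(s),h)$. By \eqref{eq:localiso}, $\psi_h$ preserves distances smaller than $h$, so it is an isometry of $\R$. Let $0<h<H$ and $r=H-h/2$. The set of $u$ with $\|(u,H)-(s,h)\|\le r$ is a nonempty compact interval centered at $s$. By \eqref{eq:localiso}, $\psi_H$ maps it onto an interval centered at $\psi_h(s)$. Hence $\psi_H(s)=\psi_h(s)$, and $g$ is a motion.

The isometry $\mu\mapsto c^{-1}(g^{-1})_*\Phi\mu$ is the identity by Proposition \ref{prop:identity}. Uniqueness follows by evaluating on Dirac measures.
\end{proof}

For $f\in C_c(\w)$, write $\hat f(\mu)=\int f\,d\mu$. Polynomials in these features are the approximating functions of \cite{EHPR22}.

\begin{corollary}\label{cor:linear}
Every isometry $\Phi$ of $\X$ satisfies $\Phi(\alpha\mu+\beta\nu)=\alpha\Phi\mu+\beta\Phi\nu$ for $\alpha,\beta\ge0$. Composition with $\Phi$ preserves the space $\{\hat f\mid f\in C_c(\w)\}$, and hence the space of polynomials of degree at most $n$ in these features, for each $n$.
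\end{corollary}

\begin{proof}
The map $\Phi\mu=c\,\gamma_*\mu$ is linear, and $\hat f(\Phi\mu)=\int c\,(f\circ\gamma)\,d\mu$.
\end{proof}

\section{Stability of Isometries}

In this section, we determine when Theorem \ref{thm:isom} is stable under additive errors. The answer depends on whether the unit ball of the ground norm is curved at its lowest point.

\subsection{Stability for Square Balls}

\begin{theorem}\label{thm:stable}
Let $q\in\{1,\infty\}$. There is an absolute constant $K$ such that, for every $\eps$-isometry $\Phi$ of $\X$, there are $c>0$ and a motion $\gamma$ with
\[
\sup_{\mu\in\X}\OT_\infty(\Phi\mu,\,c\,\gamma_*\mu)\le K\eps.
\]
\end{theorem}

\begin{proof}
Rescale so that $\eps=1$. We write $O(1)$ for a quantity bounded in absolute value by an absolute constant. Let $c$ and $g$ be given by Theorem \ref{thm:mass}. Dividing $\Phi$ by $c$, we may assume that $c=1$. We have $h(g(x))=h(x)+O(1)$. By Lemma \ref{lem:basic}(5), there is an absolute constant $C>0$ such that
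\begin{equation}\label{eq:rough}
\|g(x)-g(y)\|=\|x-y\|+O(1)\qquad\text{whenever }\|x-y\|\le\max(h(x),h(y))-C.
\end{equation}

\emph{Step 1: $g$ is close to a motion.} Let $H$ be large, and let $\psi(u)$ be the $s$-coordinate of $g(u,H)$. By \eqref{eq:rough}, $|\psi(u)-\psi(u')|=|u-u'|+O(1)$ for $|u-u'|\le H/2$. On an interval of length $H/2$, comparing distances to the two endpoints shows that $\psi$ is within $O(1)$ of an isometry of $\R$. Cover $[-2H,2H]$ by $15$ such intervals, with consecutive ones overlapping in length $H/4$. For large $H$, the isometries on consecutive intervals have the same orientation and differ by $O(1)$. So there is an isometry $\gamma_H$ of $\R$ with
\[
\psi(u)=\gamma_H(u)+O(1)\qquad\text{for }|u|\le2H.
\]

Let $x=(u,t)$ with $|u|\le H$ and $C\le t\le H/2$. Put $w=H-t$ if $q=1$, and $w=0$ if $q=\infty$. The points $y_\pm=(u\pm w,H)$ are at distance $H-t$ from $x$. By \eqref{eq:rough}, $\|g(x)-g(y_\pm)\|=H-t+O(1)$. The heights of $g(x)$ and $g(y_\pm)$ also differ by $H-t+O(1)$. The formula for the norm gives, in both cases,
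\[
|s(g(x))-\gamma_H(u\pm w)|\le w+O(1).
\]
Using both signs, we get $s(g(x))=\gamma_H(u)+O(1)$. Taking $x=(0,C)$ shows that $\gamma_H(0)$ stays bounded as $H\to\infty$, so $\gamma_H$ converges along a sequence $H\to\infty$. The limit defines a motion $\gamma$ with $\|g(x)-\gamma(x)\|=O(1)$ whenever $h(x)\ge C$. If $h(x)<C$, then both $g(x)$ and $\gamma(x)$ have height $O(1)$.

Replacing $\Phi$ by $(\gamma^{-1})_*\circ\Phi$, we may now assume that $\Phi$ moves each Dirac measure by $O(1)$. Hence there is an absolute constant $k>0$ such that
\[
|D(\Phi\mu,\alpha\delta_y)-D(\mu,\alpha\delta_y)|\le k\qquad\text{and}\qquad|\pers(\Phi\mu)-\pers(\mu)|\le k
\]
for all $\mu$, $\alpha$, and $y$. For $r\ge\pers(\mu)+k$ and $h(y)>r+k$, Lemma \ref{lem:basic}(3) gives
\begin{equation}\label{eq:sandwich}
\mu(B(y,r-k))\le(\Phi\mu)(B(y,r))\le\mu(B(y,r+k)).
\end{equation}

\emph{Step 2: $\Phi$ is close to the identity.} We use the square coordinates of Section \ref{sec:squares}. Let $L=3k$ and tile the plane by the cells $Q(p,L)$ with $p\in L(\Z+\frac12)^2$. Call a cell \emph{high} if $h(p)>k$. Each cell has diameter $L$, and a cell that is not high lies in $\{h\le4k\}$. Therefore two measures that agree on every high cell are within $4k$ of each other.

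Suppose first that $\mu$ is supported on the grid $L\Z^2$. Let $p$ be a corner of a high cell, and let $N\in L(\Z+\frac12)$ be large. The sides of $S(p,N)$ lie halfway between grid lines. Since $k<L/2$, the outer terms of \eqref{eq:sandwich} are equal for this ball. Thus $\Phi\mu$ and $\mu$ agree on $S(p,N)$. By Lemma \ref{lem:squares} they agree on every high cell, and so $D(\Phi\mu,\mu)\le4k$.

For general $\mu$, move the mass of each high cell to its center and discard the rest. This gives a measure in $\X$ that is supported on the grid and lies within $4k$ of $\mu$. By the triangle inequality, $D(\Phi\mu,\mu)\le12k+1$.
\end{proof}

\subsection{Failure of Stability for Curved Balls}
A matching needs to join two points of very different heights only when the segment between them is almost perpendicular to the diagonal. For $1<q<\infty$, the length of such a segment is insensitive to moderate displacements along the diagonal.

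\begin{theorem}\label{thm:unstable}
Let $1<q<\infty$ and $\eps>0$. There is a bijective $\eps$-isometry $\Phi$ of $\X$ such that $\sup_\mu\OT_\infty(\Phi\mu,\Psi\mu)=\infty$ for every isometry $\Psi$.
\end{theorem}

\begin{proof}
By rescaling, it suffices to treat one value of $\eps$. Let
\[
g(s,h)=(s+\log(1+h),\,h),\qquad\Phi\mu=g_*\mu.
\]
Then $\Phi$ is a bijection of $\X$. We claim that there is a constant $C_q$ such that
\begin{equation}\label{eq:shear}
\|g^{\pm1}(x)-g^{\pm1}(y)\|\le\|x-y\|+C_q\qquad\text{whenever }\|x-y\|<\max(h(x),h(y)).
\end{equation}

Write $t=h(x)\le h(y)=H$ and $\theta=\log\frac{1+H}{1+t}$. The maps $g^{\pm1}$ change $|s(x)-s(y)|$ by at most $\theta$. If $H\le1$ or $t\ge H/2$, then $\theta\le\log2$ and \eqref{eq:shear} holds. Otherwise, put $V=H-t>H/2$ and $u=|s(x)-s(y)|/V\le2$. The function $f(v)=\|(v,1)\|$ is continuously differentiable, $1$-Lipschitz, and strictly increasing on $[0,\infty)$. It is smooth near $0$, with $f(v)=1+\frac{q-1}{2}v^2+O(v^4)$. So there are $A_1,A_2>0$, depending only on $q$, such that
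\[
f(v)\ge1+A_1v^2\quad(0\le v\le2),\qquad f'(v)\le A_2v\quad(v\ge0).
\]
The hypothesis of \eqref{eq:shear} says that $Vf(u)<V+t$, which gives $u^2\le2t/(A_1H)$. The increase in distance is therefore at most
\[
V\big(f(u+\theta/V)-f(u)\big)\le A_2\,\theta\Big(u+\frac{\theta}{V}\Big)\le A_2\Big(\sqrt{\frac{2}{A_1}}\;\theta\sqrt{\frac tH}+\frac{2\theta^2}{H}\Big).
\]
We have $\theta\le\log(H/t)\le\sqrt{H/t}$ and $\theta\le\log(1+H)\le\sqrt H$. So the right side is bounded, which proves \eqref{eq:shear}.

Given an $r$-matching of $\mu$ and $\nu$, discard the pairs in which both heights are at most $r$, and push the rest forward by $g\times g$. By \eqref{eq:shear}, this is an $(r+C_q)$-matching of $\Phi\mu$ and $\Phi\nu$. The same applies to $g^{-1}$, so $\Phi$ is a $C_q$-isometry.

Finally, let $\Psi$ be an isometry. By Theorem \ref{thm:isom}, there are $c>0$ and $s_0\in\R$ with $\Psi\delta_{(0,H)}=c\,\delta_{(s_0,H)}$ for all $H$. Lemma \ref{lem:basic}(5) gives
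\[
D(\Phi\delta_{(0,H)},\Psi\delta_{(0,H)})\ge\min\big(H,\,|\log(1+H)-s_0|\big),
\]
which tends to infinity with $H$.
\end{proof}

\begin{remark}
The proofs above also apply to the subspace of integer-valued measures in $\X$, that is, to persistence diagrams with the bottleneck distance. All auxiliary measures are built from restrictions, push-forwards, sums, and Dirac measures whose masses are then integers, provided that we take $m=1$ and a single point for each $\sigma_j$ in Proposition \ref{prop:dirac}. The function $\varphi$ becomes an increasing bijection of the positive integers. So Theorems \ref{thm:mass}, \ref{thm:isom}, \ref{thm:stable}, and \ref{thm:unstable} hold for diagrams with $c=1$, and the isometry group is $\textup{Isom}(\R)$.
\end{remark}

\section{Persistence Measures in Degree Zero}

The finite bars of a degree zero Vietoris--Rips diagram are all born at time $0$. Their expected persistence measures are therefore supported on the ray $\{b=0,\ d>0\}$. Let $\X_0\subset\X$ be the subspace of measures supported on this ray. Distinct points of the ray have distinct heights, so the additivity argument in Theorem \ref{thm:mass} is not available. We show that its conclusion fails.

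Identify the ray with $(0,\infty)$ using the death time. Distances on the ray are then the usual ones, and the point $u$ has height $\kappa u$, where $\kappa\le1$. A measure $\mu\in\X_0$ is determined by its tail function $T_\mu(u)=\mu((u,\infty))$, which is finite for $u>0$.

\begin{proposition}\label{prop:line}
Let $\varphi$ be an increasing homeomorphism of $[0,\infty)$. The formula $T_{\Phi\mu}=\varphi\circ T_\mu$ defines an isometry $\Phi$ of $\X_0$ with $\Phi(\alpha\delta_x)=\varphi(\alpha)\delta_x$. It extends to an isometry of $\X$ if and only if $\varphi$ is linear.
\end{proposition}

\begin{proof}
The function $\varphi\circ T_\mu$ is nonincreasing, right-continuous, and eventually zero, and it is bounded if $T_\mu$ is. So $\Phi$ is well defined, and $\varphi^{-1}$ gives its inverse. We claim that $\mu,\nu\in\X_0$ admit an $r$-matching if and only if
\begin{equation}\label{eq:tails}
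T_\mu(u)\le T_\nu(u-r)\quad\text{and}\quad T_\nu(u)\le T_\mu(u-r)\qquad\text{for all }u>r/\kappa.
\end{equation}
Necessity holds because all mass beyond $r/\kappa$ must be matched.

For sufficiency, let $F_\mu(m)=\sup\{u>0\mid T_\mu(u)>m\}$ for $m>0$, with $\sup\emptyset=0$. Then $F_\mu$ pushes Lebesgue measure on $\{F_\mu>0\}$ forward to $\mu$. Let $E$ be the set of $m$ with $\max(F_\mu(m),F_\nu(m))>r/\kappa$. By \eqref{eq:tails}, on $E$ both $F_\mu$ and $F_\nu$ are positive and $|F_\mu-F_\nu|\le r$. The push-forward of Lebesgue measure on $E$ by $(F_\mu,F_\nu)$ is an $r$-matching, which proves the claim.

Condition \eqref{eq:tails} is unchanged when both tail functions are composed with $\varphi$. Hence $\Phi$ is an isometry. The last statement follows from Theorem \ref{thm:isom}.
\end{proof}

\section{Discussion}

We have shown that the distance $\OT_\infty$ determines the linear structure of the space of persistence measures, although it treats all multiples of a Dirac measure alike. The averages and features used in \cite{EHPR22} are therefore intrinsic to the metric in which that work measures continuity. This is a property of the plane. On the ray that carries degree zero persistence, the metric leaves mass undetermined up to an arbitrary increasing reparametrization. Our results concern the whole metric space, and they do not give a procedure for estimating masses from a finite distance matrix.

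Several questions remain. For $1<q<\infty$, what is the group of approximate isometries modulo maps at bounded distance from the identity? Which closed regions of the birth-death plane behave like the whole plane, and which behave like the ray? What is the best constant in Theorem \ref{thm:stable}?

\end{document}
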